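\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{assumption*}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Identifying the distribution of trade-offs from two subjective answers,\\ without exogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression of a subjective ordinal outcome on two continuous treatments identifies a weighted mean of marginal rates of substitution, if the treatments are independent of potential outcomes and reporting styles. This paper shows that when the question is asked twice, the entire weighted \emph{distribution} of these rates among marginal respondents is identified, and independence can be dropped. Preferences and reporting functions are nonparametric and heterogeneous. Treatments may be selected on both, and on shocks that arrive between the waves. What is required instead is that selection be smooth while the distribution of changes in response thresholds is not. It suffices, for example, that an unknown fraction of respondents keep their threshold. Neither the form nor the order of the irregularity needs to be known. Some such condition is unavoidable: with logit or probit shocks, no finite number of waves identifies the distribution, even in an experiment. In the leading case the distribution has a closed form, and its smooth functionals can be estimated at rates arbitrarily close to $n^{-1/2}$. With randomized treatments and further waves, the result extends to the equally weighted population, up to a remainder whose size is observable.
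\end{abstract}

\section{Introduction}

Answers to questions about life satisfaction, health or job satisfaction are widely used to put a price on things that have no market. The researcher regresses the answer on income and on the good in question, and divides one coefficient by the other. Luttmer (2005), for instance, compares in this way the effect of one's neighbors' earnings with the effect of one's own. Because each respondent decides what the response categories mean, it is not obvious that the exercise measures anything (Bond and Lang, 2019).

Goff (2022) shows that it does. If treatments are independent of potential outcomes and of reporting functions, regression derivatives are positively weighted averages of causal effects among respondents who are on the margin between two categories. Their ratio can then be read as a trade-off.

This leaves three questions open. First, a mean does not say who gains. A negative average effect of neighbors' income is consistent with everyone being mildly envious, and also with most people liking richer neighbors while a few resent them intensely. Second, independence is demanding. Goff's Appendix G.3 gives an example in which correlation between income and reporting style reverses the sign of the ratio. Third, marginal respondents are a measure-zero group, and they may not resemble the population.

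This paper addresses these questions by observing the same model in two waves:
\begin{equation}\label{eq:model}
R_{it}=r(H_{it},V_{it}),\qquad H_{it}=h(X_{it},U_{it}),\qquad t=1,2.
\end{equation}
Here $R_{it}$ is the answer, $H_{it}$ is latent happiness, and $X_{it}$ collects income and the other treatments. The unobservables $U_{it}$ and $V_{it}$ have unrestricted dimension and may change over time. I do not assume that they are independent of the treatments or stationary, and there is no instrument.

The simplest case conveys the idea. Let there be one treatment besides income, and suppose that some unknown fraction of respondents experience no other change between the waves. Let $q(v)$ be the probability that the answer rises past a given category when the treatments change by $v$. Measure the kink of $q$ at the origin by
\[
\Lambda(v)=\lim_{\epsilon\downarrow0}\frac{q(\epsilon v)+q(-\epsilon v)-2q(0)}{\epsilon}.
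\]
I show that for every price $c$,
\begin{equation}\label{eq:intro}
\frac{\Lambda(-c,1)}{\Lambda(1,0)}=\int|m-c|\,d\mu(m),
\end{equation}
where $\mu$ is the distribution of the marginal rate of substitution $m$ among respondents who are marginal in both waves. Differentiating in $c$ gives the distribution function. The median is the price at which the kink is smallest.

The reason is that the first answer sorts people. Among those who gave a low answer, the income needed for a high answer is at least their current income, so its density jumps at that point. Each respondent's indifference curve carries the jump away from the initial treatment value in its own direction. Smooth selection can change the slopes of $q$ by any amount, but it cannot produce a kink.

The main result, Theorem \ref{thm:main}, does not require anyone to be unchanged. It allows shocks whose distribution has an irregularity of unknown form and of any finite order, such as independent Laplace shocks with individual-specific variances. It uses only an arbitrarily small neighborhood of the initial treatment value. Theorem \ref{thm:neg} shows that an assumption of this kind cannot be dispensed with. Proposition \ref{prop:est} gives an estimator for the leading case.

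I then turn to the third question, for which I do assume randomized treatments. Theorem \ref{thm:pop} shows that two pairs of waves identify the equally weighted distribution of marginal rates of substitution for a known fraction of the whole population. The remaining fraction shrinks geometrically in the number of pairs if individuals' weights are bounded away from zero. None of these results compares happiness across people.

\medskip
\noindent\emph{Outline of paper:} Section \ref{sec:model} sets out the model. Section \ref{sec:cont} gives the main result, its converse and the estimator. Section \ref{sec:pop} passes from marginal respondents to the population, and Section \ref{sec:disc} gives a bound for discrete treatments. Appendix \ref{app:lit} discusses earlier work and the ideas I borrow from it. Proofs are in Appendix \ref{app:proofs}.

\section{Model}\label{sec:model}

The researcher observes $(R_{it},X_{it})_{t=1,2}$ generated by \eqref{eq:model}, with $R_{it}\in\{0,\dots,\bar R\}$. Write $x=(y,z)$, where $y\in\R$ is income (or any treatment known to be desirable) and $z\in\R^d$. Fix a category $k<\bar R$ and a point $x_0=(y_0,z_0)$. Unless stated otherwise, probabilities and expectations are conditional on $X_{i1}=x_0$.\footnote{Conditioning on a value of a continuous variable refers to a continuous version, as usual. Observed controls can be conditioned on throughout.}

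A function is $C^s$, for real $s\ge0$, if it has $\lfloor s\rfloor$ continuous derivatives and, when $s$ is not an integer, the highest are H\"older continuous with exponent $s-\lfloor s\rfloor$. \emph{Smooth} means $C^\infty$. Functions indexed by $i$ are \emph{uniformly smooth} if they and each of their partial derivatives are bounded by constants that do not depend on $i$.

\subsection{Thresholds and marginal rates of substitution}

\begin{assumption*}[MONO: monotone reports, desirable income]
$r$ is weakly increasing and left-continuous in its first argument, and $h$ is continuous and strictly increasing in $y$.
\end{assumption*}

Define the \emph{threshold income}
\[
T_{it}=\sup\{y:\ r(h(y,z_0,U_{it}),V_{it})\le k\}.
\]
At $z=z_0$, individual $i$ answers above $k$ in wave $t$ exactly when her income exceeds $T_{it}$. The threshold absorbs her reporting style and all unobserved circumstances.

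Define her second-wave \emph{equivalent income} $g_i(x)$ by $h(g_i(x),z_0,U_{i2})=h(x,U_{i2})$. Then $g_i(y,z_0)=y$, and
\begin{equation}\label{eq:thresh}
R_{i1}\le k\iff T_{i1}\ge y_0,\qquad R_{i2}>k\iff T_{i2}<g_i(X_{i2}).
\end{equation}

\begin{assumption*}[REG: smooth indifference curves]
The functions $g_i$ exist and are uniformly smooth on a neighborhood $\mathcal N$ of $x_0$.
\end{assumption*}

The causal object of interest is the vector of marginal rates of substitution
\[
m_i=\nabla_z g_i(x_0),
\]
which equals $\nabla_zh/\partial_yh$ at $(x_0,U_{i2})$ whenever that ratio is defined. It is bounded under REG, and it is unchanged by individual-specific increasing transformations of happiness.

\subsection{The assumption that replaces exogeneity}

Let $\Theta_i$ be any collection of unobservables that includes the function $g_i$. Define the sub-densities $S_i$ and $\pi$ by
\begin{align*}
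S_i(\tau,x)\,dx&=P(R_{i1}\le k,\ T_{i2}<\tau,\ X_{i2}\in dx\mid\Theta_i),\\
\pi(x)\,dx&=P(R_{i1}\le k<R_{i2},\ X_{i2}\in dx).
\end{align*}
The function $\pi$ is observed, and \eqref{eq:thresh} gives
\begin{equation}\label{eq:pi}
\pi(x)=\E\big[S_i(g_i(x),x)\big].
\end{equation}
The treatment enters \eqref{eq:pi} twice. The first argument carries its causal effect, and the second carries selection. Exogeneity would reduce the role of the second argument to a known factor. I only require $S_i$ to be smooth in it.

\begin{assumption*}[ROUGH: the first answer leaves a trace]
For some $s\ge1$ and open interval $I\ni y_0$,
\[
S_i(\tau,x)=A_i(\tau,x)K(\tau)+B_i(\tau,x)\quad\text{on }I\times\mathcal N,
\]
where:
\begin{enumerate}
\item[i)] $K$ is $C^{s-1}$ on $I$, but is not $C^s$ on any neighborhood of $y_0$;
\item[ii)] the $A_i$ are uniformly smooth, and $B_i$ and each of its partial derivatives in $x$ are bounded in $C^s(I\times\mathcal N)$ uniformly in $i$;
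\item[iii)] $w_i:=A_i(y_0,x_0)\ge0$ and $\E[w_i]>0$.
\end{enumerate}
\end{assumption*}

None of $s$, $K$, $A_i$, $B_i$ is known to the researcher. I write \textbf{STABLE} for the special case in which $K(\tau)=(\tau-y_0)_+$ and the $B_i$ are uniformly smooth. The parameter of interest is the probability distribution
\begin{equation}\label{eq:mu}
\mu(\mathcal M)=\frac{\E[w_i\,\one(m_i\in\mathcal M)]}{\E[w_i]},\qquad\mathcal M\subseteq\R^d.
\end{equation}

The next lemma derives ROUGH from conditions on the change in the threshold. For a finite signed measure $\kappa$ with a finite first moment, let $K_\kappa(u)=\int(u-e)_+\,\kappa(de)$, so that $K_\kappa''=\kappa$.

\begin{lemma}\label{lem:prim}
Suppose that given $\Theta_i$, and on the event $X_{i2}\in\mathcal N$, the law of $(T_{i1},\,T_{i2}-T_{i1},\,X_{i2})$ is
\begin{equation}\label{eq:prim}
a_i(\tau,e,x)\,d\tau\,\kappa(de)\,dx+b_i(\tau,e,x)\,d\tau\,\lambda(de)\,dx,
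\end{equation}
where $\kappa,\lambda$ are two such measures and $a_i,b_i$ are uniformly smooth. Suppose that near zero $K_\lambda$ is $C^s$ and $K_\kappa$ is $C^{s-1}$, but $K_\kappa$ is not $C^s$ on any neighborhood of zero. If $a_i(y_0,0,x_0)$ is nonnegative with positive mean, then ROUGH holds with $w_i=a_i(y_0,0,x_0)$. If $\kappa$ is the unit mass at zero and $\lambda$ has a smooth density near zero, then STABLE holds.
\end{lemma}

Because $a_i$ and $b_i$ need not factor, the second-wave treatment can depend on preferences, on the initial threshold, and on the shock itself. Individuals may choose their treatments, provided they do not control them precisely. This is the same kind of condition that supports regression discontinuity and kink designs (Lee, 2008; Card et al., 2015).

\medskip
\noindent\emph{Example 1: occasional shocks.} With some probability the threshold does not move. Otherwise a life event or a reinterpretation of the scale redraws it from a smooth distribution. The probability and the new distribution may depend on the individual and, smoothly, on the treatment. A treatment may therefore \emph{cause} people to reinterpret the scale. Here STABLE holds, and $\mu$ is the distribution of $m_i$ given
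\begin{equation}\label{eq:cond}
X_{i1}=X_{i2}=x_0,\qquad T_{i1}=T_{i2}=y_0.
\end{equation}

\noindent\emph{Example 2: irregular increments.} Take $b_i=0$, and let $\kappa$ be any probability law with a finite mean and only finitely many derivatives near zero. Laplace and gamma laws qualify, as do laws with nowhere differentiable densities. Every threshold then moves, and $\mu$ is again the distribution of $m_i$ given \eqref{eq:cond}.

\smallskip
\noindent\emph{Example 3: transitory shocks.} Let $T_{it}=\alpha_i+\sigma_i\varepsilon_{it}$ with independent standard Laplace $\varepsilon_{it}$. Let $\sigma_i$ be part of $\Theta_i$ and lie in a compact subset of $(0,\infty)$. Suppose the density $p_i$ of $\alpha_i$ given $\Theta_i$, and the density of $X_{i2}$ given $(\Theta_i,T_{i1},T_{i2})$, are positive and uniformly smooth in all arguments. Then ROUGH holds, and $w_i$ is proportional to $\sigma_i^{-4}p_i(y_0)$ times the treatment density at \eqref{eq:cond}. Less noisy respondents receive more weight.

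\medskip
ROUGH does exclude some things of interest. It rules out treatments that bunch at their first-wave value, which can be checked in the data. It also rules out thresholds that move \emph{deterministically} with the treatment. Such a movement changes answers exactly as a change in $g_i$ does, and nothing in this paper separates the two.

\section{What is identified from continuous changes in $X$}\label{sec:cont}

\subsection{The distribution of marginal rates of substitution}

\begin{theorem}\label{thm:main}
Under MONO, REG and ROUGH, the distribution $\mu$ is identified. That is, two models that satisfy these assumptions and generate the same $\pi$ on some neighborhood of $x_0$ have the same $\mu$. The two models need not share $K$ or $s$.
\end{theorem}

The theorem delivers the joint distribution of the marginal rates of substitution for all $d$ treatments. It therefore identifies their quantiles and correlations, and the weighted share of marginal respondents whom a given treatment harms.

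\medskip
\noindent\textbf{Intuition for Theorem \ref{thm:main}:} Differentiate \eqref{eq:pi} repeatedly. A derivative that passes through the selection argument leaves the smoothness of the expression unchanged. A derivative that passes through $g_i$ and reaches $K$ makes it rougher. The roughest term is thus the one in which \emph{every} derivative is causal. Along $z=z_0$, each such derivative in $z_j$ contributes a marginal rate of substitution, and each one in $y$ contributes a factor of one. For a multi-index $\alpha$ we should then have
\[
\partial_z^\alpha\pi=c_\alpha(y)\,\partial_y^{|\alpha|}\pi+\text{smoother terms},\qquad c_\alpha(y_0)=\int m^\alpha\,d\mu(m).
\]
These derivatives need not exist pointwise. The proof gives them a weak meaning and shows that they determine $c_\alpha(y_0)$. In this way two waves reveal all of the moments of $\mu$.

\subsection{A closed form}

\begin{proposition}\label{prop:kink}
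Under MONO, REG and STABLE, for $v=(v_y,v_z)$ in any bounded set and $\epsilon\downarrow0$,
\begin{equation}\label{eq:kink}
\frac{\pi(x_0+\epsilon v)+\pi(x_0-\epsilon v)-2\pi(x_0)}{\epsilon}
=\E\big[w_i\,|v_y+m_i'v_z|\big]+O(\epsilon).
\end{equation}
\end{proposition}

If $X_{i2}$ has a smooth positive density, dividing $\pi$ by it only rescales the $w_i$. For $d=1$ this gives \eqref{eq:intro}, and hence
\[
\mu\big((-\infty,c]\big)=\frac12+\frac12\,\frac{\partial_c^{+}\Lambda(-c,1)}{\Lambda(1,0)},
\]
where $\partial_c^+$ is the right derivative. Since $\sum_k\one(R_{i1}\le k<R_{i2})=(R_{i2}-R_{i1})_+$, the same formula applied to the regression of $(R_{i2}-R_{i1})_+$ pools all the categories.

To compare with Goff (2022), suppose that treatments are randomized, preferences are the same in both waves, and everyone keeps her threshold with the same probability. Then $w_i$ is proportional to the density $f_i(y_0)$ of $T_{i1}$ given $\Theta_i$. Differentiating $P(R_{i1}>k\mid X_{i1}=x)=\E[P(T_{i1}<g_i(x)\mid\Theta_i)]$ at $x_0$ shows that the ratio of cross-sectional regression derivatives is $\E[f_i(y_0)m_i]/\E[f_i(y_0)]$. His estimand is thus the mean of $\mu$.

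\medskip
\noindent\emph{Remark (small smooth shocks):} Suppose that in \eqref{eq:prim} $\lambda$ is smooth near zero and $\kappa$ is any probability law with mean absolute value $\sigma$, for example a normal law. Then \eqref{eq:kink} holds with $w_i=a_i(y_0,0,x_0)$ and an error of $O(\epsilon+\sigma/\epsilon)$. At $\epsilon=\sqrt\sigma$ the error is $O(\sqrt\sigma)$, so the formula degrades gradually as exact stability fails.

\subsection{Why an irregularity is needed}

\begin{theorem}\label{thm:neg}
\leavevmode
\begin{enumerate}
\item[i)] Suppose that $(R_{i1},R_{i2},X_{i1},X_{i2})$ has a positive density that is smooth in the treatments near $(x_0,x_0)$. Let $G$ be any distribution on $\R^d$ with bounded support. Then the data near $(x_0,x_0)$ are generated by a model satisfying MONO and REG in which $(T_{i1},T_{i2},X_{i1},X_{i2})$ has a smooth density given preferences, and $m_i$ has distribution $G$ given \eqref{eq:cond}.
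\item[ii)] Let $F$ be any distribution function with a smooth positive density, and let $N\ge1$. Let $G$ and $\tilde G$ have bounded support and the same moments up to order $N$. There are two binary response models, with treatments randomized near $x_0$ and additive shocks drawn independently from $F$, that generate the same $N$-wave data. In them $m_i$ has distribution $G$ and $\tilde G$ respectively, both in the population and among marginal respondents.
\end{enumerate}
\end{theorem}

Part i) says that without exogeneity, smooth data are locally uninformative. Part ii) with $N=1$ says that a cross-section need not reveal anything beyond Goff's mean. For larger $N$ it says that the exclusion of logit and probit shocks from Theorem \ref{thm:main} is not an artifact of the proof. With those shocks, neither randomization nor knowledge of $F$ identifies the distribution in a finite panel.

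\subsection{Estimation}

Take $d=1$. Suppose that MONO, REG and STABLE hold at every $x_0$ in a set $\mathcal X_0$ of positive probability, with common bounds and neighborhoods of a common size. For a smooth function $\varphi$, consider the pooled parameter
\[
\theta(\varphi)=\frac{\E[\one(X_{i1}\in\mathcal X_0)\,w_i\,\varphi(m_i)]}{\E[\one(X_{i1}\in\mathcal X_0)\,w_i]},
\]
where expectations are now unconditional and $w_i,m_i$ are evaluated at $x_0=X_{i1}$. Given a bound on $|m_i|$, we may take $\varphi$ to have compact support. Let $\varphi_1$ be another such function, equal to one on the range of $m_i$.

Let $\ell$ be a smooth probability density supported in $[1,2]$. For an i.i.d.\ sample of size $n$ and an integer $p\ge1$, define
\begin{align*}
\Psi_\varphi(v)&=\partial_{v_y}^2\big[\varphi(-v_y/v_z)\,\ell(v_z)\big],\\
\hat Q_\epsilon(\varphi)&=\frac1{n\epsilon^3}\sum_{i=1}^n\one(X_{i1}\in\mathcal X_0,\ R_{i1}\le k<R_{i2})\,\Psi_\varphi\Big(\frac{X_{i2}-X_{i1}}{\epsilon}\Big),\\
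\hat Q(\varphi)&=\sum_{j=1}^p(-1)^{j+1}\binom pj\hat Q_{j\epsilon}(\varphi).
\end{align*}

\begin{proposition}\label{prop:est}
With $\epsilon=n^{-1/(2p+4)}$,
\[
\hat Q(\varphi)/\hat Q(\varphi_1)=\theta(\varphi)+O_P\big(n^{-p/(2p+4)}\big).
\]
\end{proposition}

The estimator is a ratio of sample means and needs no estimate of the selection process. Its rate approaches $n^{-1/2}$ as $p$ grows. As with higher-order kernels, the constants grow too.

\section{From marginal respondents to the population}\label{sec:pop}

The distribution $\mu$ still carries the weights $w_i$. Let $G$ now denote the distribution of $m_i$ when every member of the population counts once. To learn about $G$, I restore exogeneity and repeat the pair of interviews.

\begin{assumption*}[EXOG: randomized treatments]
The treatments in all waves are jointly independent of all unobservables. Their support is a product of identical sets, each containing a neighborhood of $x_0$.
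\end{assumption*}

\begin{assumption*}[REPEAT: independent blocks]
There are $L$ blocks of two waves each. Given $\Theta_i$, the unobservables of different blocks are i.i.d. The ranking of treatments by $h(\cdot,U_{it})$ is determined by $\Theta_i$ and is the same in every wave.
\end{assumption*}

The blocks can be thought of as pairs of nearby interviews held far apart. Each individual may have her own distribution of shocks and reporting functions, with any dependence inside a block.

Under EXOG the treatment density is a known factor of $S_i$, and in this section I divide it out. In Example 1, $w_i$ is then the density with which $i$ is both marginal and unchanged in a block. Define the measures
\[
\nu_j(\mathcal M)=\E[w_i^{\,j}\,\one(m_i\in\mathcal M)],\qquad j\ge1.
\]
For measures, $G\ge G'$ means that $G(\mathcal M)\ge G'(\mathcal M)$ for every Borel set $\mathcal M$.

\begin{theorem}\label{thm:pop}
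Under MONO, REG, STABLE, EXOG and REPEAT, the measures $\nu_1,\dots,\nu_L$ are identified. Moreover:
\begin{enumerate}
\item[i)] If $L\ge2$, then $G\ge G_*$, where
\[
G_*(\mathcal M)=\int_{\mathcal M}\frac{d\nu_1}{d\nu_2}\,d\nu_1
\qquad\text{and}\qquad
G_*(\R^d)\ge\frac{\E[w_i]^2}{\E[w_i^2]}.
\]
Every probability measure that dominates $G_*$ is compatible with $(\nu_1,\nu_2)$.
\item[ii)] If $w_i\le\bar w$ for a known $\bar w$, then $G\ge G_L\ge0$, where
\[
G_L=\sum_{j=1}^L(-1)^{j+1}\binom Lj\bar w^{-j}\nu_j
\qquad\text{and}\qquad
1-G_L(\R^d)=\E\big[(1-w_i/\bar w)^L\big].
\]
\end{enumerate}
\end{theorem}

Each part identifies a piece of the population distribution, and the mass left over is observed. For example, part ii) places every $G(\mathcal M)$ in an interval of length $1-G_L(\R^d)$. If $w_i\ge\underline w>0$, this length is at most $(1-\underline w/\bar w)^L$. By contrast, the two distributions in Theorem \ref{thm:neg}ii) can have disjoint supports however many waves are observed.

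The logic is that of capture and recapture. If the same few people are marginal in every block, $\nu_2$ is large relative to $\nu_1$, and they speak for few others. If the identity of the marginal respondents keeps changing, they speak for many. Both rates are identified even though no marginal respondent is ever picked out.

\section{What is identified from discrete changes in $X$}\label{sec:disc}

A discrete treatment has no small changes, so Theorem \ref{thm:main} does not apply to it. The recapture argument still gives a bound, and it does not need ROUGH. Let $x,x'$ be any two treatment values in the support. Using the first waves of two blocks, define
\begin{align*}
\Delta_1&=\E[R_{i1}\mid X_{i1}=x']-\E[R_{i1}\mid X_{i1}=x],\\
\Delta_2&=\Gamma(x',x')-2\Gamma(x,x')+\Gamma(x,x),
\end{align*}
where $\Gamma(x,x')=\E[R_{i1}R_{i3}\mid X_{i1}=x,X_{i3}=x']$.

\begin{proposition}\label{prop:disc}
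Under MONO, EXOG and REPEAT with $L\ge2$, if $\Delta_1>0$ then at least a fraction $\Delta_1^2/\Delta_2$ of the population strictly prefers $x'$ to $x$.
\end{proposition}

Take $x=(y,z)$ and $x'=(y-c,z')$, and then reverse their roles. This bounds the population distribution of willingness to pay for the change from $z$ to $z'$.

From one wave, the sharp lower bound on the fraction who benefit is the largest gap between the two response distribution functions (Lu et al., 2018). That gap vanishes as effects become small. The ratio $\Delta_1^2/\Delta_2$ does not change when all individuals' mean effects on their answers are scaled down together.

\section{Conclusion}

A second subjective answer can turn a mean into a distribution, and it allows a smoothness condition on selection to replace exogeneity. The information lies in the way upward revisions respond to very small changes in treatment.

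There are three implications for practice. First, upward and downward revisions should be kept separate. In Example 1 they have the same kink, so it cancels in the usual regression of $R_{i2}-R_{i1}$. Second, designs that leave some respondents' thresholds intact, such as re-asking a question shortly after a treatment, are especially informative. Third, repeating such a design measures how much of the population the marginal respondents represent.

The cost is reliance on an irregularity that may be weak or absent in a given survey. Its presence can be examined in the observed function $\pi$, but I have not done so for any existing panel.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}\small
\item Arellano, M. and S. Bonhomme (2012). Identifying distributional characteristics in random coefficients panel data models. \emph{Review of Economic Studies} 79, 987--1020.
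\item Bond, T. N. and K. Lang (2019). The sad truth about happiness scales. \emph{Journal of Political Economy} 127, 1629--1640.
\item Card, D., D. S. Lee, Z. Pei and A. Weber (2015). Inference on causal effects in a generalized regression kink design. \emph{Econometrica} 83, 2453--2483.
\item Chao, A. (1987). Estimating the population size for capture-recapture data with unequal catchability. \emph{Biometrics} 43, 783--791.
\item Chernozhukov, V., I. Fern\'andez-Val and W. K. Newey (2019). Nonseparable multinomial choice models in cross-section and panel data. \emph{Journal of Econometrics} 211, 104--116.
\item Evdokimov, K. (2010). Identification and estimation of a nonparametric panel data model with unobserved heterogeneity. Working paper.
\item Ferrer-i-Carbonell, A. and P. Frijters (2004). How important is methodology for the estimates of the determinants of happiness? \emph{Economic Journal} 114, 641--659.
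\item Galerne, B. (2011). Computation of the perimeter of measurable sets via their covariogram. Applications to random sets. \emph{Image Analysis and Stereology} 30, 39--51.
\item Gautier, E. and Y. Kitamura (2013). Nonparametric estimation in random coefficients binary choice models. \emph{Econometrica} 81, 581--607.
\item Goff, L. (2022). Identifying causal effects with subjective ordinal outcomes. arXiv:2212.14622, revised version.
\item Hoderlein, S. and E. Mammen (2007). Identification of marginal effects in nonseparable models without monotonicity. \emph{Econometrica} 75, 1513--1518.
\item Hoderlein, S. and H. White (2012). Nonparametric identification in nonseparable panel data models with generalized fixed effects. \emph{Journal of Econometrics} 168, 300--314.
\item H\"ormander, L. (1983). \emph{The Analysis of Linear Partial Differential Operators I}. Springer.
\item Ichimura, H. and T. S. Thompson (1998). Maximum likelihood estimation of a binary choice model with random coefficients of unknown distribution. \emph{Journal of Econometrics} 86, 269--295.
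\item Lee, D. S. (2008). Randomized experiments from non-random selection in U.S. House elections. \emph{Journal of Econometrics} 142, 675--697.
\item Lewbel, A., S. M. Schennach and L. Zhang (2024). Identification of a triangular two equation system without instruments. \emph{Journal of Business and Economic Statistics} 42, 14--25.
\item Lu, J., P. Ding and T. Dasgupta (2018). Treatment effects on ordinal outcomes: causal estimands and sharp bounds. \emph{Journal of Educational and Behavioral Statistics} 43, 540--567.
\item Luttmer, E. F. P. (2005). Neighbors as negatives: relative earnings and well-being. \emph{Quarterly Journal of Economics} 120, 963--1002.
\item Matheron, G. (1975). \emph{Random Sets and Integral Geometry}. Wiley.
\item M\'eango, R. and E. M. Girsberger (2023). Just ask them twice: choice probabilities and identification of ex ante returns and willingness-to-pay. arXiv:2303.03009.
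\item Reiers{\o}l, O. (1950). Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica} 18, 375--389.
\end{list}

\appendix

\section{Relationship to existing results}\label{app:lit}

\subsection{Identification of means and of distributions}

The model \eqref{eq:model} and the focus on marginal respondents come from Goff (2022), who builds on Hoderlein and Mammen (2007). In nonseparable panels, Hoderlein and White (2012) and Chernozhukov et al.\ (2019) identify average derivatives for individuals whose treatments barely change. The latter paper treats discrete outcomes and is the closest to mine. These papers restrict the dependence between treatments and transitory shocks, and they obtain means. The panel ordered logit of Ferrer-i-Carbonell and Frijters (2004) allows individual thresholds, but has common slopes and logistic errors.

Distributions of effects have been identified under other restrictions. Ichimura and Thompson (1998) and Gautier and Kitamura (2013) use a linear index with independent regressors of large support. Evdokimov (2010) and Arellano and Bonhomme (2012) use deconvolution with a directly observed continuous outcome. M\'eango and Girsberger (2023) use choice probabilities elicited in two hypothetical scenarios. I know of no earlier result that identifies a distribution of marginal rates of substitution from two ordinal answers under selection on both permanent and transitory unobservables.

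\subsection{Borrowed ideas}

Replacing independence by smooth selection is the idea of Lee (2008) and Card et al.\ (2015). In their work the irregularity comes from a policy rule, while here it comes from the respondent's own earlier answer. That the shape of an error distribution can substitute for an instrument goes back to Reiers{\o}l (1950); see Lewbel et al.\ (2024) for a linear triangular system.

With no shocks and no selection, Proposition \ref{prop:kink} is a version of the formula that relates the directional derivatives of the covariogram of a random set to the orientation of its boundary (Matheron, 1975; Galerne, 2011). Separating the most singular term from smoother ones is standard in the theory of differential operators (H\"ormander, 1983). The inequalities in Theorem \ref{thm:pop}i) and Proposition \ref{prop:disc} are Cauchy--Schwarz bounds of the kind used by Chao (1987) for population size. The bias correction in Proposition \ref{prop:est} is Richardson extrapolation.

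\section{Proofs}\label{app:proofs}

Since $g_i(y,z_0)=y$, REG lets us shrink $\mathcal N$ so that $\partial_yg_i\ge1/2$ and $g_i\in I$ on $\mathcal N$, for all $i$. Exchanges of derivatives and expectations below follow from the uniform bounds and dominated convergence.

\subsection{Proof of Lemma \ref{lem:prim}}

Put $u=\tau-y_0$. By \eqref{eq:thresh}, the first term of \eqref{eq:prim} contributes to $S_i(\tau,x)$ the amount
\begin{equation}\label{eq:J}
J_i(u,x)=\int_{e<u}\int_{y_0}^{y_0+u-e}a_i(\tau',e,x)\,d\tau'\,\kappa(de)
=\int(u-e)_+\,\bar a_i(u,e,x)\,\kappa(de).
\end{equation}
Here $\bar a_i(u,e,x)=\int_0^1a_i(y_0+\vartheta(u-e),e,x)\,d\vartheta$ is uniformly smooth.

Split $\kappa$ using a smooth, compactly supported cutoff that equals one near zero. For small $|u|$, the piece supported away from zero contributes a uniformly smooth function to $J_i$ and an affine function to $K_\kappa$. We may therefore assume that $\kappa$ has compact support. Using $\kappa=K_\kappa''$ and integrating by parts twice,
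\[
J_i(u,x)=a_i(y_0,u,x)\,K_\kappa(u)+\int_{-\infty}^u\partial_e^2\big[(u-e)\,\bar a_i(u,e,x)\big]K_\kappa(e)\,de.
\]
The integral has a smooth kernel and a variable upper limit. Near $u=0$ it is thus one degree smoother than $K_\kappa$, and so are its $x$-derivatives. Hence they are $C^s$, with uniform bounds.

The same formula with $(b_i,\lambda)$ in place of $(a_i,\kappa)$ shows that the second term of \eqref{eq:prim} contributes a function that is $C^s$ together with its $x$-derivatives. So ROUGH holds with $K(\tau)=K_\kappa(\tau-y_0)$ and $A_i(\tau,x)=a_i(y_0,\tau-y_0,x)$.

If $\kappa$ is the unit mass at zero, \eqref{eq:J} equals $u_+\bar a_i(u,0,x)$. If also $\lambda$ is smooth near zero, its contribution is uniformly smooth. This is STABLE, with the same $w_i$. \qed

\medskip
\noindent\emph{Verification of Example 3.} Let $f(\tau_1,\tau_2)$ be the density of $(T_{i1},T_{i2})$ given $\Theta_i$, and put $e=\tau_2-\tau_1$. Splitting the integral over $\alpha_i$ at $\tau_1$ and $\tau_2$ shows that on each side of $e=0$, $f$ is the restriction of a smooth function. It also shows that $f$ and its derivatives decay exponentially in $|e|$. Moreover,
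\[
(1-\sigma_i^2\partial_{\tau_2}^2)f=p_i(\tau_2)\,\frac{\exp(-|e|/\sigma_i)}{2\sigma_i}.
\]
So $f$ is $C^2$ in $e$, and its third derivative jumps by $p_i(\tau_1)/\sigma_i^4$ at $e=0$. After multiplying by the treatment density, \eqref{eq:prim} holds with $\kappa(de)=e_+^3\zeta(e)\,de$ for a smooth cutoff $\zeta$, with $\lambda(de)=(1+e^2)^{-2}de$, and with $s=5$.

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Step 1: weak derivatives in $z$ exist.} Let $I_0\ni y_0$ be a small open interval, and let $\psi$ be smooth with compact support in $I_0$. Let $\eta_i(\cdot,z)$ be the inverse of $g_i(\cdot,z)$. The $\eta_i$ are uniformly smooth near $x_0$, and
\[
\eta_i(\tau,z_0)=\tau,\qquad\nabla_z\eta_i(\tau,z_0)=-m_i(\tau),\qquad\text{where }m_i(\tau):=\nabla_zg_i(\tau,z_0).
\]
For $z$ near $z_0$, substitute $\tau=g_i(y,z)$ in \eqref{eq:pi} to obtain
\begin{equation}\label{eq:cov}
\int\pi(y,z)\psi(y)\,dy=\E\int S_i\big(\tau,(\eta_i(\tau,z),z)\big)\,\psi(\eta_i(\tau,z))\,\partial_\tau\eta_i(\tau,z)\,d\tau.
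\end{equation}
The first argument of $S_i$ no longer depends on $z$, and $S_i$ is smooth in its second argument. So \eqref{eq:cov} is a smooth function of $z$ near $z_0$.

\smallskip
\emph{Step 2: isolating the roughest term.} Apply $\partial_z^\alpha$ to \eqref{eq:cov} at $z_0$. The product and chain rules give
\[
\partial_z^\alpha\int\pi(y,z)\psi(y)\,dy\,\Big|_{z=z_0}=\sum_{j=0}^{|\alpha|}\int\psi^{(j)}(\tau)\,C_{\alpha j}(\tau)\,d\tau,
\]
where the $C_{\alpha j}$ do not depend on $\psi$. Each is the expectation of a finite sum of terms, and each term is a product of derivatives of $\eta_i$ with some $(\partial_x^\gamma S_i)(\tau,(\tau,z_0))$. By ROUGH, every $C_{\alpha j}$ is therefore $C^{s-1}$.

The term with $j=|\alpha|$ arises only when all derivatives fall on $\psi$. Since $\partial_\tau\eta_i=1$ at $z_0$,
\[
C_{\alpha,|\alpha|}(\tau)=(-1)^{|\alpha|}\,\E\big[m_i(\tau)^\alpha\,S_i(\tau,(\tau,z_0))\big].
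\]
In each term with $j<|\alpha|$, integrate by parts $|\alpha|-j$ times. This replaces $\psi^{(j)}$ by $\psi^{(|\alpha|)}$, and replaces $C_{\alpha j}$, up to sign, by an iterated antiderivative, which is $C^s$. Inserting $S_i=A_iK+B_i$ in the remaining term, we find
\begin{equation}\label{eq:Pi}
\partial_z^\alpha\int\pi(y,z)\psi(y)\,dy\,\Big|_{z=z_0}=(-1)^{|\alpha|}\int\psi^{(|\alpha|)}(\tau)\,\Pi_\alpha(\tau)\,d\tau,
\qquad \Pi_\alpha=M_\alpha K+N_\alpha.
\end{equation}
Here $N_\alpha$ is $C^s$, and
\[
M_\alpha(\tau)=\E\big[m_i(\tau)^\alpha A_i(\tau,(\tau,z_0))\big]
\]
is smooth. In particular $\Pi_0=\pi(\cdot,z_0)$.

Equation \eqref{eq:Pi} holds for every $\psi$, and its left side depends only on $\pi$. So $\pi$ determines the weak derivative of $\Pi_\alpha$ of order $|\alpha|$. It thus determines $\Pi_\alpha$ up to a polynomial.

\smallskip
\emph{Step 3: reading off the moments.} We have $M_0(y_0)=\E[w_i]>0$. Hence $c_\alpha=M_\alpha/M_0$ is smooth near $y_0$, and $c_\alpha(y_0)=\int m^\alpha d\mu(m)$ by \eqref{eq:mu}. Two facts follow from \eqref{eq:Pi}:
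\begin{enumerate}
\item[(a)] $\Pi_\alpha-c_\alpha\Pi_0=N_\alpha-c_\alpha N_0$ is $C^s$ near $y_0$.
\item[(b)] $\Pi_0$ is not $C^s$ on any neighborhood of $y_0$. Otherwise $K=(\Pi_0-N_0)/M_0$ would be $C^s$ near $y_0$.
\end{enumerate}

Now take a second model, marked with tildes, that generates the same $\pi$ near $x_0$. Without loss of generality $s\le\tilde s$. Then $\tilde\Pi_0=\Pi_0$, and $\tilde\Pi_\alpha-\Pi_\alpha$ is a polynomial near $y_0$. Subtracting (a) for the two models shows that $(c_\alpha-\tilde c_\alpha)\Pi_0$ is $C^s$ near $y_0$.

If $c_\alpha(y_0)\ne\tilde c_\alpha(y_0)$, we could divide by the smooth function $c_\alpha-\tilde c_\alpha$ and contradict (b). So $\mu$ and $\tilde\mu$ have the same moments of every order. Both have bounded support by REG, so $\mu=\tilde\mu$ by the Weierstrass approximation theorem. \qed

\subsection{Proof of Proposition \ref{prop:kink} and the remark}

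Let $\xi_i=v_y+m_i'v_z$. Uniformly in $i$, we have $g_i(x_0\pm\epsilon v)-y_0=\pm\epsilon\xi_i+O(\epsilon^2)$, and $A_i=w_i+O(\epsilon)$ at the corresponding arguments. The map $u\mapsto u_+$ is Lipschitz, and $u_++(-u)_+=|u|$. So the second difference of $A_i(g_i(x),x)\,(g_i(x)-y_0)_+$ is $\epsilon w_i|\xi_i|+O(\epsilon^2)$.

The functions $B_i(g_i(x),x)$ are uniformly smooth, so their second differences are $O(\epsilon^2)$. With $\pi_i(x)=S_i(g_i(x),x)$, we obtain uniformly in $i$
\begin{equation}\label{eq:indiv}
\frac{\pi_i(x_0+\epsilon v)+\pi_i(x_0-\epsilon v)-2\pi_i(x_0)}{\epsilon}=w_i\,|v_y+m_i'v_z|+O(\epsilon).
\end{equation}
Taking expectations proves \eqref{eq:kink}.

For the remark, note that for bounded $u$ the last integrand in \eqref{eq:J} differs from its value at $e=0$ by $O(|e|)$. Replacing $\kappa$ by the unit mass at zero therefore changes $\pi$ by $O(\sigma)$, and changes the left side of \eqref{eq:kink} by $O(\sigma/\epsilon)$. \qed

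\subsection{Proof of Theorem \ref{thm:neg}}

\emph{Part i).} Let $\pi_{ab}(x_1,x_2)$ be the observed density for the answers $(a,b)$. Restrict attention to a neighborhood of $(x_0,x_0)$ on which all of these exceed some $\delta>0$. Let $\phi$ be a smooth density supported in $(-1,0)$. Let $\phi_0$ be a symmetric smooth density supported in $(-1,1)$, with $\phi_0(0)>0$. Give $(D_1,D_2,X_1,X_2)$ the smooth density
\begin{align*}
f(d_1,d_2,x_1,x_2)={}&\sum_{a,b}\big[\pi_{ab}(x_1,x_2)-\delta\,\one(a,b\in\{k,k+1\})\big]\,\phi(d_1-a+k)\,\phi(d_2-b+k)\\
&+4\delta\,\phi_0(d_1)\,\phi_0(d_2).
\end{align*}
Then $R_t=k+\lceil D_t\rceil$ reproduces the data. Draw $m\sim G$ independently, and set
\[
g(x)=y+m'(z-z_0),\qquad H_t=g(X_t),\qquad T_t=H_t-D_t.
\]
Now $R_t$ is the value at $H_t$ of the reporting function $h\mapsto k+\lceil h-T_t\rceil$, truncated to $\{0,\dots,\bar R\}$. So MONO and REG hold, and $T_t$ is the threshold income.

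Given $m$, the density of $(T_1,T_2,X_1,X_2)$ is $f(g(x_1)-\tau_1,\,g(x_2)-\tau_2,\,x_1,x_2)$, which is smooth. At \eqref{eq:cond} it equals $f(0,0,x_0,x_0)>0$ whatever the value of $m$. The conditional distribution of $m$ is therefore $G$.

\smallskip
\emph{Part ii).} On a small neighborhood of $x_0$, let $p_i(x)=\frac12+y-y_0+m_i'(z-z_0)$, which lies in $(0,1)$. Set
\[
H_{it}=F^{-1}(p_i(X_{it}))-\varepsilon_{it},\qquad R_{it}=\one(H_{it}>0),
\]
with $\varepsilon_{it}\sim F$ independent of everything else. Given $m_i$ and the treatments, the answers are independent with success probabilities $p_i(X_{it})$. The probability of any sequence of $N$ answers is the expectation of a polynomial of degree at most $N$ in $m_i$. It is thus the same under $G$ and $\tilde G$.

The thresholds $T_{it}=y_0-\frac12+F(\varepsilon_{it})$ are independent of $m_i$. So $m_i$ has the same distribution among marginal respondents as in the population. \qed

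\subsection{Proof of Proposition \ref{prop:est}}

Write $\Psi_\varphi=\partial_{v_y}^2\Psi^0$, where $\Psi^0(v)=\varphi(-v_y/v_z)\ell(v_z)$ is smooth with compact support. Then $Q(\epsilon):=\E[\hat Q_\epsilon(\varphi)]$ is the integral, over $x_0\in\mathcal X_0$ and against the law of $X_{i1}$, of
\[
\E\Big[\frac1\epsilon\int\pi_i(x_0+\epsilon v)\,\Psi_\varphi(v)\,dv\Big].
\]
I show that the expression in brackets extends to a uniformly smooth function of $\epsilon\in[0,\epsilon_0]$.

Put $\bar B_i(x)=B_i(g_i(x),x)$. After two integrations by parts, its contribution is
\[
\epsilon\int(\partial_y^2\bar B_i)(x_0+\epsilon v)\,\Psi^0(v)\,dv,
\]
which is uniformly smooth in $\epsilon$ and vanishes at zero.

For the other part, let $\xi_i(\epsilon,v)=\int_0^1\nabla g_i(x_0+\vartheta\epsilon v)'v\,d\vartheta$, so that $g_i(x_0+\epsilon v)=y_0+\epsilon\xi_i$. The contribution is
\[
\int\xi_i(\epsilon,v)_+\,A_i\big(y_0+\epsilon\xi_i(\epsilon,v),\,x_0+\epsilon v\big)\,\Psi_\varphi(v)\,dv.
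\]
Since $\partial_{v_y}\xi_i=\partial_yg_i\ge1/2$, we may use $\xi_i$ in place of $v_y$ as the variable of integration. The positive part then no longer depends on $\epsilon$, so this contribution is also uniformly smooth. At $\epsilon=0$ it equals
\[
w_i\int(v_y+m_iv_z)_+\,\partial_{v_y}^2\Psi^0(v)\,dv=w_i\int\Psi^0(-m_iv_z,v_z)\,dv_z=w_i\,\varphi(m_i).
\]

So $Q$ is smooth on $[0,\epsilon_0]$, and $Q(0)$ is the numerator of $\theta(\varphi)$. The bias of $\hat Q(\varphi)$ is, up to sign, a $p$th finite difference of $Q$, and is therefore $O(\epsilon^p)$.

Since $\pi$ is bounded, each summand in $\hat Q_\epsilon$ is nonzero with probability $O(\epsilon^2)$. The variance is thus $O(n^{-1}\epsilon^{-4})$. The stated $\epsilon$ makes both the bias and the standard deviation $O(n^{-p/(2p+4)})$. The same applies to $\varphi_1$, for which the limit is the positive denominator of $\theta(\varphi)$. \qed

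\subsection{Proof of Theorem \ref{thm:pop}}

With the treatment density divided out, $\pi_i(x)$ is the probability given $\Theta_i$ that the answer rises past $k$ in a block with treatments $(x_0,x)$. By EXOG and REPEAT, the probability of such a rise in each of $j\le L$ blocks is $\E[\pi_i(x^1)\cdots\pi_i(x^j)]$. This function of $(x^1,\dots,x^j)$ is observed.

Apply the second difference \eqref{eq:indiv} in direction $v$ to $x^1$, and in direction $(1,0)$ to each of the other arguments. As $\epsilon\downarrow0$, the result converges to
\[
\E\big[w_i^{\,j}\,|v_y+m_i'v_z|\big]=\int|v_y+m'v_z|\,d\nu_j(m).
\]
The second weak derivative in $v_y$ is twice the image of $\nu_j$ under $m\mapsto-m'v_z$. These images determine $\nu_j$, by the Cram\'er--Wold theorem.

\smallskip
\emph{Part i).} The measure $\nu_j$ has density $\omega_j(m)=\E[w_i^{\,j}\mid m_i=m]$ with respect to $G$, and $\omega_1,\omega_2$ vanish on the same set. So $G_*$ has density $\omega_1^2/\omega_2$, read as zero on that set. This density is at most one by Jensen's inequality. By the Cauchy--Schwarz inequality,
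\[
\E[w_i]^2=\Big(\int\omega_1\,dG\Big)^2\le\int\frac{\omega_1^2}{\omega_2}\,dG\int\omega_2\,dG=G_*(\R^d)\,\E[w_i^2].
\]
Given any probability measure $G'\ge G_*$, assign the weight $w=(d\nu_2/d\nu_1)(m)$ to a subpopulation distributed as $G_*$, and the weight zero to the remainder $G'-G_*$. This reproduces $\nu_1$ and $\nu_2$.

\smallskip
\emph{Part ii).} By the binomial theorem,
\[
G_L(\mathcal M)=\E\big[\{1-(1-w_i/\bar w)^L\}\,\one(m_i\in\mathcal M)\big],
\]
and the term in braces lies in $[0,1]$. \qed

\subsection{Proof of Proposition \ref{prop:disc}}

Let
\[
D_i=\E\big[r(h(x',U_{i1}),V_{i1})-r(h(x,U_{i1}),V_{i1})\,\big|\,\Theta_i\big].
\]
By EXOG, $\Delta_1=\E[D_i]$. By EXOG and REPEAT, $\Delta_2=\E[D_i^2]$.

If $i$ weakly prefers $x$ to $x'$, MONO makes the difference inside the expectation nonpositive. So $D_i>0$ implies a strict preference for $x'$. Finally,
\[
0<\Delta_1\le\E[D_i\,\one(D_i>0)]\le\Delta_2^{1/2}\,P(D_i>0)^{1/2},
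\]
which gives $P(D_i>0)\ge\Delta_1^2/\Delta_2$. \qed

\end{document}
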